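\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}

\title{Logarithmic Candidate Sets in $k$-Means Screening\\ via Margin Spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary-point screening \citep{lyu2026} removes samples that cannot take part in an improving two-point move of a $k$-means clustering.
Its main guarantee says that only $\mathcal O_{\PP}(\log n)$ of $n$ random samples survive, simultaneously for all one-point local optima whose clusters have linear size.
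The known proof uses a case analysis of pair interactions, a Vapnik--Chervonenkis (VC) inequality, and a lower bound on the distances between centroids.
We give a short, self-contained proof that needs none of the three.
The key step is deterministic: if many samples survive, then many samples lie in a thin slab, however close the centroids are.
A union bound over tuples of samples shows that such a slab is unlikely.
The argument covers both of the original sampling models, and for bounded support it improves the rate to $\mathcal O_{\PP}(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

$k$-means is usually solved by local search, which stops when no permitted change lowers the within-cluster sum of squares.
A clustering is called \emph{D-local} when moving one sample and recomputing the centroids never helps \citep{li2025}.
To test whether moving two samples helps, \citet{lyu2026} introduce Boundary-Point Screening (BPS).
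It assigns each sample a certificate $U_i$ and searches only the pairs among the $m$ samples with $U_i>0$.

The pair search is quadratic in $m$, so the method is useful when $m$ is small.
Theorem~7.2 of \citet{lyu2026} gives $m=\mathcal O_{\PP}(\log n)$ for bounded densities of bounded support and for Gaussian mixtures, uniformly over D-local clusterings with clusters of linear size.
Their proof first bounds the interaction terms of six move configurations, which places the survivors in slabs around the bisectors of the centroids.
It then counts samples in all slabs at once, using a growth-function bound, a ghost sample, and random exchanges.
Since centroids at distance $h$ give a slab of width proportional to $1/h$, a further argument is needed to keep $h$ away from zero.

We observe that $h$ can be cancelled instead.
Suppose that $q+1$ samples of one cluster survive near one bisector, and take the sample diameter to be $1$.
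These samples lie in a slab of width $\mathcal O(1/(nh))$.
On the other hand, the whole cluster has mean distance $h/2$ from the bisector, so \emph{some} $q+1$ of its samples lie in a slab of width $\mathcal O(qh/n)$.
The smaller width is at most the geometric mean $\mathcal O(\sqrt q/n)$, which does not involve $h$.
Only slabs of this one width remain to be excluded, and a first-moment calculation does so.

This paper makes three contributions:
\begin{itemize}
\item We bound all six configurations by a single estimate, without computing pair interactions or treating the infeasible pairs in the certificate separately.
\item We replace centroid separation and VC theory by two inequalities for sorted margins and a union bound.
\item We recover the full theorem. The same calculation applies to every sub-Gaussian law with bounded projection densities, and it saves a factor $\log\log n$ for bounded support.
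\end{itemize}

\section{Related Work}

The closest work is \citet{lyu2026}, whose Appendix~E contains the only earlier proof known to us.
The certificate and the logarithmic theorem are theirs.
So are the idea that survivors have small margins, the use of projection densities and the sample diameter to handle the two models, and the treatment of coincident centroids.
They also use the mean distance from a cluster to a bisector, in order to prove separation.
We use that mean to eliminate $h$, and we prove every fact we borrow.
That one-point optima assign each sample to a nearest centroid is well known \citep{telgarsky2010}.

Counting random points near a data-dependent hyperplane is a recurring step in the analysis of algorithms.
\citet{manthey2009} do this for $k$-means bisectors under Gaussian perturbations, and they also control the centroid distances separately.
\citet[Theorem~4]{dey2020} use a net of directions in place of VC theory to count uniform points in slabs.
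\citet[Section~3.1]{keller2026} obtains a $\log n/\log\log n$ bound for thin random strips from a union bound over tuples, as in the classical maximum-load calculation for balls in bins.
Our probabilistic step combines these two standard devices.
The new ingredient is the deterministic reduction in Proposition~\ref{prop:slab}.

\section{Problem Setup and Preliminaries}

We follow the notation of \citet{lyu2026}; norms are Euclidean and logarithms are natural.
A state $\vz\in[k]^n$ divides $\vx_1,\ldots,\vx_n\in\mathbb R^d$ into nonempty clusters $\sI_\ell=\{i:z_i=\ell\}$, with sizes $n_\ell$ and means $\vmu_\ell$.
We assume $k\ge2$, since for $k=1$ there are no moves and no candidates.
Put
\[
D_{i\ell}=\|\vx_i-\vmu_\ell\|^2,\qquad
n_{\min}=\min_\ell n_\ell,\qquad
p_{\max}=\max_{i,j}\|\vx_i-\vx_j\|^2 .
\]
A \emph{slab of width $w\ge0$} is a set $\{\vx:t\le\vv^\top\vx\le t+w\}$ with $\|\vv\|=1$.

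For a sample $i$ with label $s=z_i$ and a label $a\ne s$, the \emph{margin} is $\gamma_i(a)=D_{ia}-D_{is}$.
For $r,t\in\{0,1,2\}$ with $r<n_s$, define
\begin{equation}
g_i^{rt}(a):=\frac{n_s}{n_s-r}D_{is}-\frac{n_a}{n_a+t}D_{ia}
=-\gamma_i(a)+\frac{rD_{is}}{n_s-r}+\frac{tD_{ia}}{n_a+t}.
\label{eq:gain}
\end{equation}
The case $r=t=1$ is the gain from moving sample $i$ to cluster $a$.
A state is \emph{D-local} if $g_i^{11}(a)\le0$ for all $i$ with $n_{z_i}>1$ and all $a\ne z_i$.

\section{The Screening Certificate}

We restate the exact-arithmetic certificate of \citet[Section~6 and Appendix~D.1]{lyu2026} in the notation \eqref{eq:gain}.
Only states with $n_{\min}\ge4$ matter for large $n$, and these meet all of its cluster-size restrictions.

Given a sample $i$ with $s=z_i$ and a destination $a\ne s$, each row $\tau$ of Table~\ref{tab:certificate} specifies a partner set $\mathbb J$, two terms $C$ and $Q$, a coefficient $\eta$, and a pivot $\bm o$.
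With $\rho_j=\|\vx_j-\bm o\|$, the certificate is
\begin{equation}
U_i=\max_{a\ne s}\ \max_{\tau}\ \max_{j\in\mathbb J}\
\Bigl\{C+Q+\eta(\rho_i^2+\rho_j^2)+2|\eta|\rho_i\rho_j\Bigr\}.
\label{eq:certificate}
\end{equation}
The sets $\mathbb J$ are the enlarged ones that BPS shares between samples, so $j=i$ can occur.
Sample $i$ is \emph{retained} if $U_i>0$, and $m(\vz)$ is the number of retained samples.

\begin{table}[ht]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.35}
\caption{Terms of the certificate. Maxima run over $b\notin\{s,a\}$. Starred rows need a third cluster and are absent when $k=2$.}
\label{tab:certificate}
\begin{tabular}{lccccc}
\toprule
Configuration $\tau$ & $\mathbb J$ & $C$ & $Q$ & $\eta$ & $\bm o$\\
\midrule
Same source, same destination & $\sI_s$ & $g_i^{22}(a)$ & $g_j^{22}(a)$ & $-\frac1{n_s-2}-\frac1{n_a+2}$ & $\vmu_s$\\
Same source, different destinations$^*$ & $\sI_s$ & $g_i^{21}(a)$ & $\max_b g_j^{21}(b)$ & $-\frac1{n_s-2}$ & $\vmu_s$\\
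Forward chain$^*$ & $\sI_a$ & $g_i^{10}(a)$ & $\max_b g_j^{01}(b)$ & $\frac1{n_a}$ & $\frac{\vmu_s+\vmu_a}2$\\
Swap & $\sI_a$ & $g_i^{00}(a)$ & $g_j^{00}(s)$ & $\frac1{n_s}+\frac1{n_a}$ & $\frac{\vmu_s+\vmu_a}2$\\
Different sources, same destination$^*$ & $[n]\setminus\sI_a$ & $g_i^{12}(a)$ & $g_j^{12}(a)$ & $-\frac1{n_a+2}$ & $\vmu_a$\\
Backward chain$^*$ & $[n]\setminus\sI_s$ & $g_i^{01}(a)$ & $g_j^{10}(s)$ & $\frac1{n_s}$ & $\vmu_s$\\
\bottomrule
\end{tabular}
\end{table}

The proof uses only three features common to all rows: $C$ and $Q$ have the form \eqref{eq:gain}, the coefficient satisfies $\eta\le2/n_{\min}$, and the pivot lies in the convex hull of the samples.

\section{Candidate-Set Size Bounds}
\label{sec:bounds}

We begin with two deterministic statements.
The first is Proposition~7.1 of \citet{lyu2026}, with $20$ in place of $25$ and a shorter proof.

\begin{proposition}[Small margins]
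\label{prop:margin}
At a D-local state with $n_{\min}\ge4$, all margins are nonnegative, and every retained sample $i$ has a label $a\ne z_i$ with $\gamma_i(a)\le20p_{\max}/n_{\min}$.
\end{proposition}

The second turns a large candidate set into a property of the point cloud.
It requires no assumption on the distances between centroids.

\begin{proposition}[Many candidates force a thin slab]
\label{prop:slab}
Let $q\ge1$ be an integer and let $\vz$ be a D-local state with $n_{\min}\ge4q$.
If $m(\vz)>k(k-1)q$, then some $q+1$ samples lie in a slab of width $\sqrt{20\,q\,p_{\max}}/n_{\min}$.
\end{proposition}

The samples in this slab need not be retained ones.
This freedom is what allows the centroid distance to cancel.

Now let the samples be i.i.d.\ draws $\rvx_1,\ldots,\rvx_n$ from a law $P$ on $\mathbb R^d$.
For $\alpha\in(0,1/k]$, write
\[
\overline m_n=\max\{m(\vz):\vz\text{ is D-local and }n_{\min}\ge\alpha n\},
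\]
with $\overline m_n=0$ if no state qualifies.
We use the condition
\begin{equation}
P(\mathbb S)\le\kappa w\qquad\text{for every }w\ge0\text{ and every slab }\mathbb S\text{ of width }w.
\label{eq:kappa}
\end{equation}

\begin{proposition}[Tail bound]
\label{prop:tail}
Under \eqref{eq:kappa}, every $L>0$ and every integer $1\le q\le\alpha n/4$ satisfy
\begin{equation}
\PP\{\overline m_n>k(k-1)q\}
\le\PP\{p_{\max}>L\}+n(2n+1)^d\left(\frac{5e\kappa}{\alpha}\sqrt{\frac Lq}\right)^{q}.
\label{eq:tail}
\end{equation}
\end{proposition}

Choosing $L$ and $q$ gives Theorem~7.2 of \citet{lyu2026}, together with a sharper rate in its first case.

\begin{theorem}[Size of the candidate set]
\label{thm:main}
Keep $k$, $d$, $\alpha$, and $P$ fixed as $n\to\infty$.
Assume that either
\begin{enumerate}
\item $P$ has a bounded Lebesgue density $f$ that vanishes outside a ball of radius $R$; or
\item $P$ is a finite mixture of Gaussians with positive definite covariance matrices.
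\end{enumerate}
Then $\overline m_n=\mathcal O_{\PP}(\log n)$.
In the first case, moreover, $\overline m_n=\mathcal O_{\PP}(\log n/\log\log n)$.
\end{theorem}

All four statements are proved in Appendix~\ref{app:proofs}.
The logarithmic bound holds with failure probability $\mathcal O(1/n)$, and it uses only \eqref{eq:kappa} and the finiteness of $\mathbb E\,e^{c\|\rvx_1\|^2}$ for some $c>0$.

\section{Conclusion}

The candidate-size guarantee for BPS follows from the spacings of the margins within one cluster.
Two upper bounds on the smallest spacing multiply to give a slab width that is free of the centroids, and a union bound completes the proof.

We do not claim that the resulting rates are optimal.
The question of \citet{lyu2026}, whether the states reached by their algorithm retain only $\mathcal O_{\PP}(1)$ samples, is not settled here.

\subsection*{AI use statement}
The proofs and text of this paper were produced by an AI system.

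\appendix
\section{Proofs for Candidate-Set Size Bounds}
\label{app:proofs}

We take the statements of Section~\ref{sec:bounds} in order.
No cited result is used.

\subsection{Margins of Retained Samples}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
By \eqref{eq:gain} and D-locality, $\gamma_j(b)\ge-g_j^{11}(b)\ge0$ for every $j$ and every $b\ne z_j$.

Put $\beta=p_{\max}/n_{\min}$.
Centroids and pivots lie in the convex hull of the samples, so every $D_{j\ell}$ and every $\rho_j^2$ is at most $p_{\max}$.
Since $n_{\min}\ge4$ and $r,t\le2$, the last two fractions in \eqref{eq:gain} are at most $4\beta$ and $2\beta$.
Thus $g_j^{rt}(b)\le-\gamma_j(b)+6\beta$ for every $j$ and every $b\ne z_j$.
In every term of \eqref{eq:certificate}, it follows that
\[
C\le-\gamma_i(a)+6\beta,\qquad Q\le6\beta .
\]
The rest of the term equals $\eta(\rho_i-\rho_j)^2\le0$ if $\eta<0$, and $\eta(\rho_i+\rho_j)^2\le8\beta$ if $0\le\eta\le2/n_{\min}$.
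Hence $U_i\le20\beta-\min_{a\ne z_i}\gamma_i(a)$, which proves the claim.
\end{proof}

\subsection{Cancelling the Centroid Distance}

\begin{proof}[Proof of Proposition~\ref{prop:slab}]
There are $k(k-1)$ ordered pairs of distinct labels.
By Proposition~\ref{prop:margin} and the pigeonhole principle, some pair $(s,a)$ has at least $q+1$ samples $i\in\sI_s$ with $\gamma_i(a)\le20p_{\max}/n_{\min}$.
Let $h=\|\vmu_s-\vmu_a\|$.

If $h=0$, then $\gamma_i(a)=0$ for all $i\in\sI_s$, so \eqref{eq:gain} and $g_i^{11}(a)\le0$ force $D_{is}=0$.
All $n_s\ge q+1$ samples of the cluster then coincide, and any slab through them will do.

Suppose $h>0$ and put $\vv=(\vmu_s-\vmu_a)/h$.
For $i\in\sI_s$, expanding the square gives
\begin{equation}
\gamma_i(a)=h^2+2h\,\vv^\top(\vx_i-\vmu_s).
\label{eq:affine}
\end{equation}
Sort these margins as $0\le y_1\le\cdots\le y_{n_s}$.
Their mean is $h^2$, because $\vmu_s$ is the mean of the cluster.
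We bound the smallest $q$-step spacing
\[
\delta=\min_{1\le\nu\le n_s-q}(y_{\nu+q}-y_\nu)
\]
in two ways.
First, by the choice of $(s,a)$,
\begin{equation}
\delta\le y_{q+1}\le\frac{20p_{\max}}{n_{\min}}.
\label{eq:first}
\end{equation}
Second, stepping down $q$ places at a time gives $y_\nu\ge\lfloor(\nu-1)/q\rfloor\,\delta\ge(\nu/q-1)\delta$.
Averaging over $\nu$ and using $n_s\ge4q$, we get $h^2\ge\bigl(\frac{n_s}{2q}-1\bigr)\delta\ge\frac{n_s}{4q}\delta$, and so
\begin{equation}
\delta\le\frac{4qh^2}{n_{\min}}.
\label{eq:second}
\end{equation}
By \eqref{eq:affine}, the $q+1$ samples whose consecutive margins attain $\delta$ lie in a slab with normal $\vv$ and width $\delta/(2h)$.
Multiplying \eqref{eq:first} and \eqref{eq:second} yields
\[
\left(\frac{\delta}{2h}\right)^2\le\frac{20\,q\,p_{\max}}{n_{\min}^2}.\qedhere
\]
\end{proof}

\subsection{The Union Bound}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
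Fix a maximal set $\mathbb V$ of unit vectors with pairwise distances greater than $1/n$.
Every unit vector is within $1/n$ of $\mathbb V$.
The balls of radius $1/(2n)$ around the points of $\mathbb V$ are disjoint and lie in a ball of radius $1+1/(2n)$, so $|\mathbb V|\le(2n+1)^d$.

Suppose that $\overline m_n>k(k-1)q$ and $p_{\max}\le L$.
Since $\alpha n\ge4q$, Proposition~\ref{prop:slab} puts $q+1$ samples in a slab of width $\sqrt{20qL}/(\alpha n)$.
Replacing its normal by a nearest $\vv\in\mathbb V$ changes the difference of any two sample projections by at most $\sqrt L/n$.
As $\alpha\le1/2$ and $\sqrt{20}+1/2<5$, the projections of these samples on $\vv$ span at most
\[
w:=\frac{5\sqrt{qL}}{\alpha n}.
\]
Let $i$ index the smallest of them.
Then $q$ other indices $j$ satisfy $0\le\vv^\top(\rvx_j-\rvx_i)\le w$.

For fixed $\vv$, fixed $i$, and a fixed set of $q$ other indices, condition on $\rvx_i$.
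By independence and \eqref{eq:kappa}, these $q$ constraints hold with probability at most $(\kappa w)^q$.
There are at most $(2n+1)^d\,n\binom nq\le n(2n+1)^d(en/q)^q$ choices, and summing over them gives \eqref{eq:tail}.
\end{proof}

\subsection{The Two Sampling Models}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both models satisfy \eqref{eq:kappa} and have $M:=\mathbb E\,e^{c\|\rvx_1\|^2}<\infty$ for some $c>0$.
In the first, a slab of width $w$ meets the ball in volume at most $(2R)^{d-1}w$, so we take $\kappa=(2R)^{d-1}\|f\|_\infty$ and $c=1$.
In the second, let all covariance eigenvalues lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$.
Every unit projection of a component is Gaussian with variance at least $\lambda_-$, so we take $\kappa=(2\pi\lambda_-)^{-1/2}$.
The Gaussian integrals defining $M$ converge for $c=1/(4\lambda_+)$.

Choose $L=(8/c)\log n$.
Since $p_{\max}\le4\max_i\|\rvx_i\|^2$, Markov's inequality gives
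\[
\PP\{p_{\max}>L\}\le nMe^{-cL/4}=M/n .
\]
Choose $q=\lceil K\log n\rceil$ with $K=\max\{d+2,\ 200e^4\kappa^2/(c\alpha^2)\}$.
Then $q\le\alpha n/4$ for large $n$, and the base of the $q$th power in \eqref{eq:tail} is at most $1/e$.
Therefore
\[
\PP\bigl\{\overline m_n>k(k-1)\lceil K\log n\rceil\bigr\}
\le\frac Mn+n(3n)^d\,n^{-d-2}=\frac{M+3^d}{n},
\]
which proves $\overline m_n=\mathcal O_{\PP}(\log n)$.

In the first model we may instead take $L=4R^2$, so that $\PP\{p_{\max}>L\}=0$, and $q=\lceil(2d+3)\log n/\log\log n\rceil$.
The logarithm of the last term in \eqref{eq:tail} is then
\[
(d+1)\log n-\tfrac12\,q\log q+\mathcal O(q)=-\bigl(\tfrac12+o(1)\bigr)\log n .
\]
Hence $\overline m_n\le k(k-1)q$ with probability tending to one.
\end{proof}

\end{document}
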